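\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\Rge}{\R_{\ge 0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xsig}{\mathbf{x}}
\newcommand{\usig}{\mathbf{u}}
\newcommand{\uvals}{\mathcal{U}}
\newcommand{\usigs}{\mathbb{U}}
\newcommand{\traj}{\xsig_x^{\usig}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\creach}{\overline{\mathcal{R}}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ba}{\beta_\alpha}

\title{\LARGE \bf
Viscosity CBFs and the Barrier Guarantee: A Direct Proof by a Single Maximization
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

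\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Safety of a control system is commonly certified either by a control barrier function (CBF) or by a value function from Hamilton-Jacobi reachability (HJR).
Hirsch, Fisac, and Herbert recently linked the two for Lipschitz dynamics with a compact input set and a locally Lipschitz class $\K$ decay rate.
They showed that four properties of a continuous non-negative function are equivalent: being a viscosity CBF, solving a stationary Hamilton-Jacobi equation, having a time-invariant control barrier value function (CB-VF), and providing the Barrier Guarantee.
Their proof rests on dynamic programming, a nonlinear change of unknown, and a uniqueness theorem for an obstacle problem.
In this work, we give a short, self-contained proof of the full equivalence that uses none of these tools, and neither discretizes nor convexifies the dynamics.
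The one hard implication follows from maximizing a single function over the closure of the set of safely reachable points.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs) and Hamilton-Jacobi reachability (HJR) describe safety in different terms.
A CBF satisfies a pointwise differential inequality \cite{Ames}, whereas a value function in HJR records the best that a controller can achieve along whole trajectories \cite{Mitchell}.
The control barrier value function (CB-VF) of \cite{Choi} builds the decay rate of a CBF into such a value function.

In \cite{HFH}, the authors call a continuous function a viscosity CBF if it satisfies the CBF inequality in the viscosity sense.
Their main result, Theorem 2 of \cite{HFH}, identifies the non-negative viscosity CBFs with the time-invariant CB-VFs and with the non-negative functions that provide the Barrier Guarantee, a bound on decay along a suitable trajectory.
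It assumes Lipschitz dynamics, a compact input set, and a locally Lipschitz class $\K$ decay rate.
The result has since been invoked in work on learned safety filters \cite{Hess}.

The difficulty is to produce a trajectory from an inequality that constrains only test functions.
In \cite{HFH}, this is done by first characterizing every CB-VF as the unique viscosity solution of an obstacle problem.
That step takes five lemmas, which transfer viscosity solutions through a nonlinear change of unknown and then appeal to dynamic programming and to an extension of uniqueness theorems in \cite{Bardi}.

In this work, we prove the same theorem directly.
If no safe trajectory lasted until a given time, the safely reachable state-time pairs would have compact closure.
We maximize one function over this closure and an auxiliary point.
The CBF inequality then supplies a constant input that increases the function, which is impossible.
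Apart from basic facts about ordinary differential equations, the proof needs only compactness and the chain rule.

We note that trajectories have long been obtained from nonsmooth inequalities, in three main ways.
The optimality principles of \cite{Soravia} come from comparison with the value function of an obstacle problem (see the account in \cite{Cesaroni}), which is also the route of \cite{HFH}.
Viability and weak monotonicity theorems \cite{Aubin,CLSW} take limits of Euler polygons for convex velocity sets, so here they must be combined with a relaxation theorem.
Extremal aiming \cite{KS} and its inf-convolution form \cite{CLSS} avoid convexity, but require a sampling scheme and an estimate of the accumulated error.
Our proof has no comparison theorem, limit trajectory, or step size.

Its ingredients are nevertheless classical.
The quadratic penalty is the doubling of variables from viscosity theory \cite{CIL}.
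Selecting an input at a nearby point and applying it at the true state is the idea of \cite{KS,CLSS}.
Optimizing over a set swept out by admissible motions has a precedent, for straight-line motions, in the multidirectional mean value inequality \cite{CL}, which is related to weak monotonicity in \cite{LZ}.
Our contribution is to double variables over the closure of the \emph{safely} reachable set, where the safety constraint turns out to be inactive at the maximum.

\section{Problem Setting and Preliminaries}\label{sec:setting}

We study the system
\begin{equation*}
    \dot{\xsig} = f(\xsig,\usig),
\end{equation*}
whose inputs lie in a non-empty compact subset $\uvals$ of a Euclidean space.
Throughout, $f:\Rn \times \uvals \to \Rn$ is continuous and
\begin{equation*}
    |f(x,u) - f(y,u)| \le L|x-y|
\end{equation*}
for all $x,y \in \Rn$ and $u \in \uvals$.
This covers the Lipschitz dynamics of \cite{HFH}.
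No convexity is assumed.

A signal is a measurable map $\usig:\Rge \to \uvals$, and $\usigs$ is the set of signals.
We write $\traj$ for the trajectory from $x$ under $\usig$, and $\xsig_x^u$ when the input is held at $u \in \uvals$.
By Gr\"onwall's inequality, $\traj(t)$ is jointly continuous in $(x,t)$, and
\begin{equation}\label{eqn:gronwall}
    |\traj(t) - x| \le t\,e^{Lt} \max_{u \in \uvals} |f(x,u)|.
\end{equation}

\begin{definition}[Class $\K$]
    We say $\alpha:\Rge \to \Rge$ is \textup{class} $\K$ when it is continuous, strictly increasing, and zero at zero.
\end{definition}

For a locally Lipschitz class $\K$ function $\alpha$ and $r \ge 0$, let $\ba(r,\cdot)$ solve $\dot{b} = -\alpha(b)$ with $b(0) = r$.
Then $\ba$ is continuous and $\ba(0,\cdot) \equiv 0$.
By uniqueness of solutions, $\ba(r,t)$ is strictly increasing in $r$, hence positive for $r > 0$, and
\begin{equation}\label{eqn:semigroup}
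    \ba(\ba(r,t),s) = \ba(r,t+s).
\end{equation}

\section{The Barrier Guarantee}

In this section and the next, $\alpha$ is locally Lipschitz class $\K$ and $h:\Rn \to \R$ is continuous.
All notions other than that of a safe signal are taken from \cite{HFH}.

\begin{definition}[Barrier Guarantee]
    We say $h$ provides the \textup{Barrier Guarantee} with respect to $\alpha$ if, whenever $h(x) > 0$ and $\theta \in [0,1)$, some $\usig \in \usigs$ satisfies
    \begin{equation}\label{eqn:guarantee}
        h(\traj(t)) \ge \ba(\theta h(x),t) \quad \text{for all } t \ge 0.
    \end{equation}
\end{definition}

We will work with a strict, finite-horizon form of \eqref{eqn:guarantee}.
A strict inequality survives small perturbations, and it leaves room to continue at the end of the horizon.

\begin{definition}[Safe signal]
    A signal $\usig$ is \textup{$r$-safe} from $x$ up to time $T$ if
    \begin{equation*}
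        h(\traj(t)) > \ba(r,t) \quad \text{for all } t \in [0,T].
    \end{equation*}
\end{definition}

\section{Viscosity CBFs and Control Barrier Value Functions}

\subsection{Viscosity CBFs}

Define the Hamiltonian
\begin{equation*}
    H_\alpha(x,r,\lambda) = \max_{u \in \uvals} \lambda \cdot f(x,u) + \alpha(r).
\end{equation*}
A test function is a continuously differentiable $\varphi:\Rn \to \R$.

\begin{definition}[Viscosity CBF]
    We call $h$ a \textup{viscosity CBF} with respect to $\alpha$ if
    \begin{equation}\label{eqn:cbf}
        H_\alpha(x,h(x),\nabla\varphi(x)) \ge 0
    \end{equation}
    whenever $h(x) > 0$ and $\varphi$ is a test function for which $h - \varphi$ has a local maximum at $x$.
\end{definition}

\begin{definition}[Viscosity solution]
    We call $h$ a \textup{viscosity solution} of $F(x,h,\nabla h) = 0$ if, for every test function $\varphi$, the quantity $F(x,h(x),\nabla\varphi(x))$ is non-positive at the local maxima of $h - \varphi$ and non-negative at its local minima.
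\end{definition}

\subsection{Control barrier value functions}

For $h \ge 0$, the CB-VF $v:\Rn \times \Rge \to \Rge$ of $h$ and $\alpha$ is determined by
\begin{equation}\label{eqn:cbvf}
    \ba(v(x,T),T) = \sup_{\usig \in \usigs} \min_{t \in [0,T]} \ba\big(h(\traj(t)),T-t\big).
\end{equation}
Taking $t = 0$ shows that the right side lies in $[0,\ba(h(x),T)]$.
So $v$ is well defined and $0 \le v(x,T) \le h(x)$.

\begin{lemma}\label{lemma:levels}
    Let $h \ge 0$ and $r \ge 0$.
    Then $v(x,T) > r$ if and only if some signal is $r$-safe from $x$ up to time $T$.
\end{lemma}
\begin{proof}
    The inequality $v(x,T) > r$ holds exactly when the right side of \eqref{eqn:cbvf} exceeds $\ba(r,T)$.
    By \eqref{eqn:semigroup}, this means that some $\usig$ satisfies
    \begin{equation*}
        \ba\big(h(\traj(t)),T-t\big) > \ba\big(\ba(r,t),T-t\big)
    \end{equation*}
    for all $t \in [0,T]$.
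    Now cancel the strictly increasing function $\ba(\cdot,T-t)$.
\end{proof}

Since $0 \le v \le h$, it follows that $v(\cdot,T) \equiv h$ for all $T \ge 0$ if and only if
\begin{equation}\label{eqn:star}\tag{$\star$}
    \begin{gathered}
    \text{whenever $0 < r < h(x)$ and $T \ge 0$,}\\
    \text{some signal is $r$-safe from $x$ up to time $T$.}
    \end{gathered}
\end{equation}

\section{Main Theoretical Results}

The following is Theorem 2 of \cite{HFH}.

\begin{theorem}\label{theorem:main}
    Let $f$ and $\uvals$ be as in Section \ref{sec:setting}.
    For a continuous $h:\Rn \to \Rge$ and a locally Lipschitz class $\K$ function $\alpha$, these statements are equivalent:
    \begin{enumerate}
        \item $h$ is a viscosity CBF with respect to $\alpha$.
        \item $h$ is a viscosity solution of
        \begin{equation}\label{eqn:pde}
            -\min\{H_\alpha(x,h,\nabla h),0\} = 0.
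        \end{equation}
        \item The CB-VF of $h$ and $\alpha$ satisfies $v(\cdot,T) \equiv h$ for all $T \ge 0$.
        \item $h$ provides the Barrier Guarantee with respect to $\alpha$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    See Appendix \ref{app:main}.
\end{proof}

The substance of the theorem is the implication $1 \to 3$, whose idea is clearest when $h$ is smooth.
If \eqref{eqn:star} failed, then $e^{ct}(h(x) - \ba(r,t))$ would have a positive maximum over the closure of the safely reachable pairs $(x,t)$.
Positivity means that the safety constraint is slack there, so any input may be held for a short time.
For large $c$, the input given by the CBF inequality then increases the function, a contradiction.
When $h$ is merely continuous, we evaluate it at a second point $y$ and penalize $|y-x|^2$.
The penalty serves as the test function.

As in Corollary 1 of \cite{HFH}, the sign condition can be dropped from the equivalence of 1 and 4.

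\begin{corollary}
    With $f$, $\uvals$, and $\alpha$ as in Theorem \ref{theorem:main}, a continuous $h:\Rn \to \R$ is a viscosity CBF if and only if it provides the Barrier Guarantee, both with respect to $\alpha$.
\end{corollary}
\begin{proof}
    Neither property changes when $h$ is replaced by $\max\{0,h\}$.
    The first is local to the open set $\{h > 0\}$.
    In the second it suffices to consider $\theta > 0$, and then the right side of \eqref{eqn:guarantee} is positive.
\end{proof}

\section{Further Properties of Viscosity CBFs}

The proof of Theorem \ref{theorem:main} gives two more results with little change.
First, general measurable signals are not needed, as one would expect from \cite{CLSS}.

\begin{theorem}\label{theorem:piecewise}
    Under the hypotheses of Theorem \ref{theorem:main}, if $h$ is a viscosity CBF, then the signal in \eqref{eqn:guarantee} can be chosen piecewise constant, with finitely many switches in each bounded interval.
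\end{theorem}
\begin{proof}
    See Appendix \ref{app:further}.
\end{proof}

Second, one may impose the CBF inequality outside the safe set as well, a variant that Remark 1 of \cite{HFH} defers to later work.
The analogue of $1 \leftrightarrow 4$ then also describes recovery from unsafe states.

\begin{theorem}\label{theorem:extended}
    Let $f$ and $\uvals$ be as in Section \ref{sec:setting}, and let $h:\Rn \to \R$ be continuous.
    Let $\alpha:\R \to \R$ be locally Lipschitz and strictly increasing with $\alpha(0) = 0$, and define $H_\alpha$ and $\ba$ as before for all $r \in \R$.
    These statements are equivalent:
    \begin{enumerate}
        \item For every test function $\varphi$, \eqref{eqn:cbf} holds at every local maximum of $h - \varphi$.
        \item Whenever $r < h(x)$, some $\usig \in \usigs$ satisfies $h(\traj(t)) > \ba(r,t)$ for all $t \ge 0$.
    \end{enumerate}
\end{theorem}
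\begin{proof}
    See Appendix \ref{app:further}.
\end{proof}

\section{Conclusion}

The equivalence between viscosity CBFs, time-invariant CB-VFs, and the Barrier Guarantee does not depend on the existence and uniqueness theory of Hamilton-Jacobi equations.
It follows from the first-order conditions at one maximum point.
The argument is by contradiction, so unlike \cite{CLSS} it supplies no feedback law or sampling rate.
It also neither uses nor reproves Theorem 1 of \cite{HFH}, which concerns CB-VFs that may vary with time.

\appendix

\subsection{Proof of Theorem \ref{theorem:main}}\label{app:main}

Given $x_0 \in \Rn$ and a level $r$, write $b(t) = \ba(r,t)$ and define the safely reachable set
\begin{equation*}
    \reach = \big\{ (\xsig_{x_0}^{\usig}(t),t) : \usig \text{ is $r$-safe from $x_0$ up to time $t$} \big\}.
\end{equation*}
Let $\creach$ be its closure.

\begin{lemma}\label{lemma:continue}
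    Let $(x,t) \in \creach$ with $h(x) > b(t)$, and let $u \in \uvals$.
    Then $(\xsig_x^u(s),t+s) \in \creach$ for all sufficiently small $s \ge 0$.
\end{lemma}
\begin{proof}
    Choose $\delta > 0$ such that $h(\xsig_x^u(s)) > b(t+s)$ for all $s \in [0,\delta]$.
    By continuity and the compactness of $[0,\delta]$, this remains true when $(x,t)$ is replaced by any sufficiently close $(x',t') \in \reach$.
    Steering safely to $x'$ at time $t'$ and then holding $u$ shows that $(\xsig_{x'}^u(s),t'+s) \in \reach$ for all $s \in [0,\delta]$.
    Let $(x',t') \to (x,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
We show $1 \to 3 \to 4 \to 1$ and $1 \leftrightarrow 2$.

($1 \to 3$)
Suppose \eqref{eqn:star} fails for some $x_0$, $r$, and $T$, so that $\varepsilon := h(x_0) - r > 0$ and $b > 0$.
Then $\reach$ contains $(x_0,0)$ but no pair with $t \ge T$, so $\creach$ is compact by \eqref{eqn:gronwall}.
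Let $\ball \subset \Rn$ be a closed ball containing every point within distance $1$ of a state occurring in $\creach$.
Let $\ell$ be a Lipschitz constant of $\alpha$ on $[0,\max_{\ball} h]$, and put $c = \ell + 2L + 1$.

For $k > 0$, let $(x,t,y)$ be a maximizer of
\begin{equation*}
    \Phi(x,t,y) = e^{ct}\big(h(y) - b(t)\big) - k|y-x|^2
\end{equation*}
over $\creach \times \ball$, and set $m = e^{ct}(h(y) - b(t))$.
Since $\Phi(x_0,0,x_0) = \varepsilon$,
\begin{equation}\label{eqn:bounds}
    \varepsilon + k|y-x|^2 \le m \le e^{cT} \max_{\ball} h.
\end{equation}
Thus $h(y) - b(t) \ge \varepsilon e^{-cT}$ for every $k$, while $|y-x| \to 0$ as $k \to \infty$.
As $h$ is uniformly continuous on $\ball$, we can fix $k$ so large that $|y-x| < 1$ and $h(x) > b(t)$.
Put $p = 2k(y-x)$.

We first vary $y$.
It is interior to $\ball$, so $h - ke^{-ct}|\cdot - x|^2$ has a local maximum at $y$.
Also $h(y) > b(t) > 0$.
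By statement 1, some $u \in \uvals$ satisfies
\begin{equation}\label{eqn:vary-y}
    0 \le e^{ct}\alpha(h(y)) + p \cdot f(y,u).
\end{equation}
We next vary $(x,t)$.
By Lemma \ref{lemma:continue}, $\Phi(\xsig_x^u(s),t+s,y) \le \Phi(x,t,y)$ for small $s \ge 0$.
Taking the right derivative at $s = 0$ and using $\dot{b} = -\alpha(b)$ gives
\begin{equation}\label{eqn:vary-x}
    cm + e^{ct}\alpha(b(t)) + p \cdot f(x,u) \le 0.
\end{equation}
Adding \eqref{eqn:vary-y} and \eqref{eqn:vary-x}, and then using \eqref{eqn:bounds},
\begin{align*}
    cm &\le e^{ct}\big(\alpha(h(y)) - \alpha(b(t))\big) + p \cdot \big(f(y,u) - f(x,u)\big)\\
       &\le \ell m + 2Lk|y-x|^2 \le (\ell + 2L)m.
\end{align*}
By the choice of $c$, this forces $m \le 0$, contradicting \eqref{eqn:bounds}.

($3 \to 4$)
Let $h(x) > 0$ and $\theta \in (0,1)$, the case $\theta = 0$ being trivial.
Put $r = \theta h(x)$.
By \eqref{eqn:star}, some signal is $r$-safe from $x$ up to time $1$.
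Its endpoint $x_1$ and the level $r_1 = \ba(r,1)$ again satisfy $0 < r_1 < h(x_1)$, so we can repeat this step indefinitely.
By \eqref{eqn:semigroup}, the concatenation $\usig$ of these unit-length pieces satisfies $h(\traj(t)) > \ba(r,t)$ for all $t \ge 0$.

($4 \to 1$)
Let $\varphi$ be a test function such that $h - \varphi$ has a local maximum at $x$, where $h(x) > 0$.
For $t \in (0,1)$, take a signal $\usig$ satisfying \eqref{eqn:guarantee} with $\theta = 1 - t^2$.
Since $\ba(\theta h(x),\cdot)$ decreases at rate at most $\alpha(h(x))$,
\begin{equation}\label{eqn:lower}
    h(\traj(t)) - h(x) \ge -t^2 h(x) - t\alpha(h(x)).
\end{equation}
The signal depends on $t$, but \eqref{eqn:gronwall} is uniform over signals.
So, as $t \to 0^+$,
\begin{align*}
    h(\traj(t)) - h(x) &\le \varphi(\traj(t)) - \varphi(x)\\
    &= \int_0^t \nabla\varphi(\traj(s)) \cdot f(\traj(s),\usig(s))\,\mathrm{d}s\\
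    &\le t \max_{u \in \uvals} \nabla\varphi(x) \cdot f(x,u) + o(t).
\end{align*}
Combining this with \eqref{eqn:lower}, dividing by $t$, and letting $t \to 0^+$ yields \eqref{eqn:cbf}.

($1 \leftrightarrow 2$)
This step is as in \cite{HFH}.
The left side of \eqref{eqn:pde} is never negative, so statement 2 says exactly that \eqref{eqn:cbf} holds at all local maxima $x$ of $h - \varphi$.
This differs from statement 1 only where $h(x) = 0$.
Near such a point $\varphi - \varphi(x) \ge h \ge 0$, so $\nabla\varphi(x) = 0$ and \eqref{eqn:cbf} holds automatically.
\end{proof}

\subsection{Proofs of Theorems \ref{theorem:piecewise} and \ref{theorem:extended}}\label{app:further}

\begin{proof}[Proof of Theorem \ref{theorem:piecewise}]
    Define $\reach$ using only signals of the stated kind.
    Lemma \ref{lemma:continue} still holds, since its proof only appends a constant input.
    Step ($1 \to 3$) therefore gives \eqref{eqn:star} with such signals, and the concatenation in ($3 \to 4$) is of the same kind.
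\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:extended}]
    Solutions of $\dot{b} = -\alpha(b)$ move monotonically toward $0$, so they exist for all $t \ge 0$ and satisfy $|\ba(r,t)| \le |r|$.

    Assume the first statement, and repeat step ($1 \to 3$) above for any $r < h(x_0)$.
    Take $\ell$ to be a Lipschitz constant of $\alpha$ on $[-|r|,\max_{\ball} h]$, and replace $\max_{\ball} h$ by $\max_{\ball} h + |r|$ in \eqref{eqn:bounds}.
    The only other use of $b > 0$ was to justify \eqref{eqn:vary-y}, which now holds whatever the sign of $h(y)$.
    We obtain \eqref{eqn:star} for all $r < h(x)$, and the concatenation in ($3 \to 4$) gives the second statement.

    Conversely, repeat step ($4 \to 1$) with the signal for $r = h(x) - t^2$.
    In place of \eqref{eqn:lower}, use
    \begin{equation*}
        h(\traj(t)) - h(x) > -t^2 - \int_0^t \alpha(\ba(r,s))\,\mathrm{d}s,
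    \end{equation*}
    whose right side is $-t\alpha(h(x)) + o(t)$ by continuity.
\end{proof}

\end{document}
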